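# Sharp Fourier conditions for the strong uniform consistency of recursive kernel density estimators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common probability density function (p.d.f.) $f$. ISOGAI [7] studied the estimators

$$f_0=K,\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nh_n^{-p}K((x-X_n)/h_n),\tag{1.1}$$

where

$$0<a_n\le 1,\quad a_n\to0,\quad \sum a_n=\infty,\quad h_n>0,\quad h_n\to0.\tag{1.2}$$

With $\beta_{mn}=\prod_{j=m+1}^n(1-a_j)$ and $w_{mn}=a_m\beta_{mn}$ they can be written as

$$f_n(x)=\beta_{0n}K(x)+\sum_{m=1}^n w_{mn}h_m^{-p}K((x-X_m)/h_m),\qquad \beta_{0n}+\sum_{m=1}^nw_{mn}=1.\tag{1.3}$$

The case $a_n=1/n$ had been treated by YAMATO [16] and DAVIES [2]. Extending the Fourier argument of Davies, Isogai proved for uniformly continuous $f$ that

$$\|f_n-f\|_\infty\to0\ \text{ with probability one (w.p.1)},\qquad E\|f_n-f\|_\infty^2\to0.\tag{1.4}$$

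He assumed that the Fourier transform $k$ of $K$ is integrable and that $|k|$ is non-increasing on every ray from the origin. He also assumed a tail condition on $K$, the convergence of $\sum(a_nh_n^{-p})^2$, and three regularity conditions on $\{h_n\}$. For $a_n=a/n$ and $h_n=n^{-r/p}$ his theorem covers $r<\min(1/2,a)$.

Smaller bandwidths have since been reached under assumptions on $K$ itself. MOKKADEM, PELLETIER and THIAM [12] obtained uniform large deviation results for $a_n=1/n$, all $r<1$ and Hölder continuous kernels. The pointwise theory for regularly varying $a_n$ is in [11]. For the non-recursive estimator, GINÉ and GUILLOU [4] and EINMAHL and MASON [3] reach $nh_n^p/\log n\to\infty$ when the translates and dilates of $K$ have polynomial covering numbers. To our knowledge, no earlier work determines how far the ray condition can be relaxed.

In this paper we consider, for $0<s\le1$, the condition

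$$\int|k(t)|\,\{\log(1+|k(t)|/G(t))\}^s\,dt<\infty,\tag*{$R(s)$}$$

where $G$ is some positive integrable function which is non-increasing on rays. Isogai's kernels satisfy it for every $s$. For continuous integrable kernels with integrable $k$, and uniformly continuous $f$, we prove the following.

1. The ray condition in Isogai's theorem can be replaced by $R(s)$ **if and only if $s\ge1/2$**. His tail condition and three regularity conditions can then be deleted. More generally, for $1<q<\infty$, the conditions $\sum(a_nh_n^{-p})^q<\infty$ and $R(1-1/q)$ imply (1.4).
2. Let $a_n=a/n$ and $0<r<1$. Then $R(s)$ guarantees (1.4) for all bandwidths $h_n\sim n^{-r/p}$ **if and only if $s\ge r$**. Under $R(1)$, and so for all of Isogai's kernels, $nh_n^p/\log n\to\infty$ suffices.
3. Let $a_n=a/n$, $h_n\sim n^{-r/p}$, $0<r\le s<1$ and
$$\gamma=\frac{s-r}{\max(1,2s)}.\tag{1.5}$$
If $a>\gamma$, then $R(s)$ gives $\|f_n-Ef_n\|_\infty=o(n^{-\gamma})$ w.p.1. If the power $x^s$ in $R(s)$ is replaced by any non-decreasing function of smaller order, even $O(n^{-\gamma})$ can fail.

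The counterexamples use symmetric p.d.f.'s with $k\ge0$. They hold for almost every perturbation of $n^{-r/p}$ in an explicit family of relative size $O(\exp(-n^r))$. We do not claim them for the unperturbed sequence.

Section 2 contains a maximal inequality for kernels satisfying $R(s)$. Section 3 gives the consistency theorems, and Section 4 the matching lower bounds.

## 2. Preliminaries and auxiliary results

Throughout, (1.2) holds and $f$ is uniformly continuous, hence bounded. The kernel $K$ is real, continuous and integrable, $k(t)=\int e^{it\cdot y}K(y)dy$, and

$$\text{(K1)}\quad\int K(y)\,dy=1,\qquad\qquad\text{(K3)}\quad\int|k(t)|\,dt<\infty.$$

Apart from the ray condition, the other assumptions of Theorem 4.1 of [7] are the following. We keep their original labels and impose them only where stated.

- (K2) $\|y\|^p|K(y)|\to0$ as $\|y\|\to\infty$.
- (H3) $\{h_n\}$ is non-increasing.
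- (H4) $h_n/h_{n+1}\to1$.
- (H5) $\sum b_n^2<\infty$, where $b_n=a_nh_n^{-p}$.
- (H6) $\sum_n\big(\sum_{m=1}^nw_{mn}^2\big)h_n^{1-2p}\,|h_{n+1}^{-1}-h_n^{-1}|<\infty$.

The letters $C,c$ denote positive constants which may change from line to line. Put

$$\xi_m(x)=K((x-X_m)/h_m)-EK((x-X_m)/h_m),\qquad Z_n=f_n-Ef_n=\sum_{m=1}^nb_m\beta_{mn}\xi_m.$$

**DEFINITION 2.1.** A *ray weight* is an integrable Borel function $G:R^p\to(0,\infty)$ such that $G(\rho v)$ is non-increasing in $\rho>0$ for every unit vector $v$. We say that $K$ satisfies Condition $R(s)$ if the integral displayed in Section 1 is finite for some ray weight $G$.

**REMARK 2.1.** $R(s)$ implies $R(s')$ for $s'<s$. If $|k|$ is non-increasing on rays, $R(1)$ holds with $G=|k|+e^{-\|t\|}$. The choice $G=(2+\|t\|)^{-p-1}$ shows that $R(s)$ also follows from $\int|k(t)|\log^s(2+\|t\|)dt<\infty$.

We use the symmetrization, contraction and Ottaviani inequalities (see [9], Chapters 4 and 6), and two further known results.

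(A) Let $\mathcal C$ be a Vapnik–Chervonenkis (VC) class of sets, Borel measurably indexed by a Euclidean parameter. If $\nu_N$ is the empirical measure of $N$ independent points with law $\nu$, then $E\sup_{\mathcal C}|\nu_N-\nu|\le CN^{-1/2}$, where $C$ depends only on the VC dimension ([15], Sections 2.6 and 2.14).

(B) Talagrand's inequality, in the form given by MASSART [10] for independent summands, yields the following. If $S=\sum c_m\xi_m$ is a finite sum with $0\le c_m\le B$ and $\sum c_m^2h_m^p\le\sigma^2$, then

$$P\{\|S\|_\infty>2E\|S\|_\infty+C(\sigma\sqrt u+Bu)\}\le e^{-u}\qquad(u>0).\tag{2.1}$$

Here we have used $\|\xi_m\|_\infty\le2\|K\|_\infty$ and $E\xi_m(x)^2\le Ch_m^p$.

The first lemma gives the geometric meaning of the ray condition. Its one-dimensional ingredient is the embedding of the Besov space $B^{1/2}_{2,1}$ into the functions of bounded quadratic variation (PEETRE [14]). Kernels of bounded quadratic variation were used by GINÉ and NICKL [5]. The proof also borrows the averaging of VC classes from NOLAN and POLLARD [13], and the use of nets from HAUSSLER and WELZL [6].

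**LEMMA 2.1.** *Let $G$ be a ray weight, let $\Lambda\ge1$, and let $g$ be a Borel function with $|g|\le\Lambda G$. Put $\Gamma(y)=\int g(t)e^{-it\cdot y}dt$. For $0<\varepsilon\le1$ there are at most $C(\Lambda/\varepsilon)^4$ closed half-spaces such that $|\Gamma(y)-\Gamma(y')|\le\varepsilon$ whenever $y$ and $y'$ belong to exactly the same ones. The constant depends only on $p$ and $\|G\|_1$.*

PROOF. Dividing by $\Lambda$, we may take $\Lambda=1$. Let $dv$ be surface measure on the unit sphere (counting measure if $p=1$). For each integer $j$ put

$$\mu_j(v)=2^{jp}G(2^jv),\qquad \Gamma_{j,v}(u)=\int_{2^j}^{2^{j+1}}g(\rho v)\rho^{p-1}e^{-i\rho u}d\rho.$$

Then $\Gamma(y)=\int\sum_j\Gamma_{j,v}(v\cdot y)\,dv$. Monotonicity gives $\mu_j(v)\le2^p\int_{2^{j-1}}^{2^j}G(\rho v)\rho^{p-1}d\rho$, so that

$$\int\sum_j\mu_j(v)\,dv\le2^p\|G\|_1.\tag{2.2}$$

It also gives $|g(\rho v)|\rho^{p-1}\le2^{p-1-j}\mu_j(v)$ on $[2^j,2^{j+1}]$. By Plancherel's theorem, $D_{j,v}=2^j|\Gamma_{j,v}|^2+2^{-j}|\Gamma'_{j,v}|^2$ therefore satisfies

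$$\int_R D_{j,v}(u)\,du\le C\mu_j(v)^2.\tag{2.3}$$

For $u<u'$ we have

$$|\Gamma_{j,v}(u)-\Gamma_{j,v}(u')|^2\le8\int_u^{u'}D_{j,v}.\tag{2.4}$$

If $u'-u\le2^{-j}$, this follows from the Schwarz inequality. Otherwise, each endpoint lies in an interval $I\subset[u,u']$ of length $2^{-j}$, and

$$\sup_I|\Gamma_{j,v}|^2\le2^j\int_I|\Gamma_{j,v}|^2+2\int_I|\Gamma_{j,v}\Gamma'_{j,v}|\le2\int_ID_{j,v},$$

which again gives (2.4).

Let $\nu$ be the measure with density $2^{p+3}\|G\|_1\sum_jD_{j,v}(u)/\mu_j(v)$ with respect to $dv\,du$. By (2.2) and (2.3) its total mass is at most $C$. Put $A_y=\{(v,u):v\cdot y\ge u\}$. The Schwarz inequality with weights $\mu_j(v)$, together with (2.2) and (2.4), gives

$$|\Gamma(y)-\Gamma(y')|^2\le\nu(A_y\triangle A_{y'}).\tag{2.5}$$

The $A_y$ are non-negativity sets of functions in a vector space of dimension $p+1$. Hence the sets $A_y\triangle A_{y'}$ form a VC class whose dimension is bounded in terms of $p$. If $\nu=0$ there is nothing to prove. Otherwise, apply (A) to the normalization of $\nu$. We obtain at most $C\varepsilon^{-4}$ points $(v_i,u_i)$ such that every $A_y\triangle A_{y'}$ of $\nu$-measure greater than $\varepsilon^2$ contains one of them. By (2.5) the half-spaces $\{y:v_i\cdot y\ge u_i\}$ have the required property. ∎

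**LEMMA 2.2.** *Let $K$ satisfy $R(s)$, where $0<s\le1$. There are positive numbers $\tau_0,\tau_1,\dots$ with $\sum2^{js}\tau_j<\infty$ and a constant $C$, depending only on $K$, $s$ and $f$, with the following property. Let $J\ge1$ be an integer and let $I$ be a set of at most $2^J$ indices. If $0\le c_m\le B$ and $\sum_Ic_mh_m^p\le W$, then*

$$E\Big\|\sum_Ic_m\xi_m\Big\|_\infty\le C\Big[\sqrt{WBJ}+BJ+\sum_{j=0}^J\min\big\{\sqrt{WB2^j\tau_j},\ B2^{(J+j)/2}\tau_j\big\}+B\sum_{j=0}^J2^j\tau_j\Big].\tag{2.6}$$

PROOF. Put $E_0=\emptyset$ and $E_j=\{|k|\le\exp(2^j)G\}$ for $j\ge1$. Define

$$K^{(j)}(y)=(2\pi)^{-p}\,\mathrm{Re}\int_{E_j}k(t)e^{-it\cdot y}dt,\qquad \tau_j=4^{-j}+(2\pi)^{-p}\int_{E_j^c}|k|.$$

The $\tau_j$ decrease, and $\|K-K^{(j)}\|_\infty\le\tau_j$. Condition $R(s)$ and Fubini's theorem give $\sum2^{js}\tau_j<\infty$.

The functions $K^{(j)}$ need not be integrable, so we shrink them to

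$$\tilde K^{(j)}=\mathrm{sgn}(K^{(j)})\,(|K^{(j)}|-\tau_j)_+.$$

At every point $\tilde K^{(j)}$ lies between $0$ and $K$ and is within $2\tau_j$ of $K$. Hence $\phi_j=\tilde K^{(j+1)}-\tilde K^{(j)}$ satisfies

$$|\phi_j|\le\min(|K|,2\tau_j),\qquad\Big\|K-\sum_{j<J}\phi_j\Big\|_\infty\le2\tau_J.\tag{2.7}$$

The remainder in (2.7) contributes at most $4B2^J\tau_J$ to the left side of (2.6).

Fix $j<J$ and write $Y_m(x)=c_m\phi_j((x-X_m)/h_m)$. By symmetrization, $\phi_j$ contributes at most $2M_j$, where $M_j=E\|\sum_I\epsilon_mY_m\|_\infty$ and the $\epsilon_m$ are independent random signs. From (2.7) and $E|K((x-X_m)/h_m)|\le Ch_m^p$ we get

$$\sigma_j^2:=\sup_x\sum_IEY_m(x)^2\le C\min(WB\tau_j,\ 2^JB^2\tau_j^2).\tag{2.8}$$

Apply Lemma 2.1 to the integrals defining $K^{(j)}$ and $K^{(j+1)}$, with $\Lambda=\exp(2^{j+1})$ and $\varepsilon=4^{-j}2^{-J}$. This gives $L$ half-spaces, with $\log(L+1)\le C(2^j+J)$. Since shrinking is a contraction, $\phi_j$ varies by at most $2\varepsilon$ on each cell of the partition which they generate.

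For fixed data, take the inverse images of these half-spaces under the maps $x\mapsto(x-X_m)/h_m$, $m\in I$. They divide $R^p$ into at most $(2^JL+1)^p$ cells. On each cell $\sum_I\epsilon_mY_m$ varies by at most $2\varepsilon2^JB\le2B\tau_j$. Choose one point in each cell and use the sub-Gaussian bound for a finite maximum, conditionally on the data. We obtain

$$M_j\le2B\tau_j+C(2^j+J)^{1/2}\Big(E\sup_x\sum_IY_m(x)^2\Big)^{1/2}.$$

Since $|Y_m|\le2B\tau_j$, symmetrization and contraction bound the last expectation by $\sigma_j^2+16B\tau_jM_j$. Solving for $M_j$ gives

$$M_j\le C\{\sigma_j(2^j+J)^{1/2}+B\tau_j(2^j+J)\}.$$

Summing over $j$, and using (2.8) and $\sum\sqrt{\tau_j}<\infty$, we arrive at (2.6). ∎

**LEMMA 2.3.** *Suppose that $\sum\exp(-\varepsilon/b_n)<\infty$ for every $\varepsilon>0$ and that $E\|Z_n\|_\infty\to0$. Then (1.4) holds.*

PROOF. By dominated convergence, $\int|K(y)|\sup_x|f(x-h_my)-f(x)|\,dy\to0$. Thus $\|Ef_n-f\|_\infty\to0$ by (1.3) and the Toeplitz lemma. Also $B=\max_{m\le n}b_m\beta_{mn}\to0$, and (2.1) applies to $Z_n$ with $\sigma^2=B$. Integrating it gives $E\|Z_n\|_\infty^2\to0$.

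Choose $n_0$ such that $a_n\le1/2$ for $n>n_0$. Let $n_{i+1}$ be the first $n>n_i$ with $\beta_{n_in}\le1/2$, so that $\beta_{n_in_{i+1}}\ge1/4$. For $n_i<n\le n_{i+1}$ put

$$S_{i,n}=\sum_{n_i<m\le n}b_m\beta_{m,n_{i+1}}\xi_m,\qquad V_i=\max_n\|S_{i,n}\|_\infty,\qquad B_i=\max_{n_i<m\le n_{i+1}}b_m.$$

By Jensen's inequality, every subsum of $Z_{n_{i+1}}$ has expected norm at most $E\|Z_{n_{i+1}}\|_\infty$, which tends to $0$. For fixed $\varepsilon>0$ and large $i$, Ottaviani's inequality and (2.1) therefore give

$$P(V_i>2\varepsilon)\le2P(\|S_{i,n_{i+1}}\|_\infty>\varepsilon)\le2\exp(-c_\varepsilon/B_i).$$

These bounds are summable, so $V_i\to0$ w.p.1. The identity $Z_n=\beta_{n_in}Z_{n_i}+S_{i,n}/\beta_{n,n_{i+1}}$ yields

$$\|Z_{n_{i+1}}\|_\infty\le\tfrac12\|Z_{n_i}\|_\infty+V_i,\qquad\|Z_n\|_\infty\le\|Z_{n_i}\|_\infty+4V_i.$$

Hence $\|Z_n\|_\infty\to0$ w.p.1. ∎

## 3. Strong uniform consistency

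The first theorem needs no monotonicity or regularity of either sequence.

**THEOREM 3.1.** *Let $1<q<\infty$. Suppose that $K$ satisfies $R(1-1/q)$ and that*

$$\#\{n:a_nh_n^{-p}>\varepsilon\}\le C\varepsilon^{-q}\qquad\text{for all }\varepsilon>0.\tag{3.1}$$

*Then (1.4) holds. In particular, (H5) and $R(1/2)$ imply (1.4).*

PROOF. Condition (3.1) implies the summability required in Lemma 2.3, so it remains to show that $E\|Z_n\|_\infty\to0$. Put $s=1-1/q$ and $\theta_j=2^{js}\tau_j$. For $l\ge1$ let

$$I_l=\{m:2^{-(l+1)/q}<b_m\le2^{-l/q}\},\qquad W_{ln}=\sum_{m\in I_l,\,m\le n}w_{mn}.$$

Then $\sum_lW_{ln}\le1$, and $\#I_l\le2^{l+l_0}$ for a fixed integer $l_0\ge0$. Apply Lemma 2.2 with $B=2^{-l/q}$, $J=l+l_0$ and $W=W_{ln}$. Since $B2^j\tau_j=\theta_j2^{(j-l)/q}$, the terms of $Z_n$ with $m\in I_l$ have a sum of expected norm at most $C(\sqrt{W_{ln}}\,\alpha_l+\alpha_l^2)$, where

$$\alpha_l=(l+l_0)^{1/2}2^{-l/(2q)}+\sum_{j\le l+l_0}\theta_j^{1/2}2^{(j-l)/(2q)}.$$

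As $\sum\theta_j<\infty$, Young's convolution inequality gives $\sum\alpha_l^2<\infty$. By the Schwarz inequality, the classes with $l>L$ together contribute at most

$$C\Big(\sum_{l>L}\alpha_l^2\Big)^{1/2}+C\sum_{l>L}\alpha_l^2.$$

This bound is independent of $n$ and tends to $0$ as $L\to\infty$. For fixed $L$ only finitely many indices $m$ remain, and $\beta_{mn}\to0$ for each of them. Thus $E\|Z_n\|_\infty\to0$.

Finally, $\sum b_n^q<\infty$ implies (3.1), which gives the last assertion. ∎

We now take $a_n=a/n$ with $0<a\le1$. The bounds $1-1/j\le1-a/j\le e^{-a/j}$ give

$$a/n\le w_{mn}\le2m^{-1}(m/n)^a\quad(1\le m\le n),\qquad\beta_{0n}\le n^{-a}.\tag{3.2}$$

**THEOREM 3.2.** *Let $a_n=a/n$ with $0<a\le1$.*

(i) *If $K$ satisfies $R(1)$ and $nh_n^p/\log n\to\infty$, then (1.4) holds.*

(ii) *Let $0<r\le s<1$, and let $\gamma$ be given by (1.5). If $K$ satisfies $R(s)$, $h_n^p\ge cn^{-r}$ and $a>\gamma$, then $n^\gamma\|f_n-Ef_n\|_\infty\to0$ w.p.1 and in mean.*

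PROOF. Divide the indices into blocks $N/2\le m<N$, where $N=2^J$. Take the factor $C(N/n)^a$ out of each block by means of (3.2). Lemma 2.2 then gives

$$E\|Z_n\|_\infty\le C\sum_{N=2^J\le2n}(N/n)^a\Delta_J,\tag{3.3}$$

where $\Delta_J$ is the bracket in (2.6) with $W=1$ and any $B\ge\max_{N/2\le m<N}(Nh_m^p)^{-1}$.

(i) We can take $B=o(1/J)$. Since $\sum2^j\tau_j<\infty$, the Schwarz inequality gives $\Delta_J\le C(\sqrt{BJ}+BJ)\to0$. Hence $E\|Z_n\|_\infty\to0$ by (3.3). Lemma 2.3 applies because $b_n\log n\to0$.

(ii) Take $B=CN^{r-1}$ and put $\theta_j=2^{js}\tau_j$. We show that $\Delta_J=o(N^{-\gamma})$. Note that $\gamma<(1-r)/2$ and $\gamma\le s-r$. The first inequality disposes of $\sqrt{BJ}+BJ$. The second disposes of

$$B\sum_{j\le J}2^j\tau_j=CN^{r-1}\sum_{j\le J}\theta_j2^{j(1-s)}=o(N^{r-s}).$$

Up to a constant, the remaining sum is

$$\sum_{j\le J}\min\big\{N^{(r-1)/2}2^{j(1-s)/2}\theta_j^{1/2},\ \ N^{r-1/2}2^{j(1/2-s)}\theta_j\big\}.$$

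If $s<1/2$, the second entries sum to $o(N^{r-s})=o(N^{-\gamma})$. If $s\ge1/2$, use the first entry when $2^j\le N^{r/s}$ and the second otherwise. The first group sums to $o(N^{(r/s-1)/2})=o(N^{-\gamma})$. The second group sums to at most $N^{-\gamma}\sum_{2^j>N^{r/s}}\theta_j=o(N^{-\gamma})$.

Since $a>\gamma$, (3.3) now gives $E\|Z_n\|_\infty=o(n^{-\gamma})$. Choose $\gamma'$ with $\gamma<\gamma'<\min(a,(1-r)/2)$. Then $w_{mn}\le2m^{-1}(m/n)^{\gamma'}$, whence

$$\max_mw_{mn}h_m^{-p}\le Cn^{-\gamma'},\qquad\sum_mw_{mn}^2h_m^{-p}\le Cn^{-2\gamma'}.$$

Inequality (2.1) with $u=2\log n$ and the Borel–Cantelli lemma give the convergence w.p.1. ∎

## 4. Lower bounds

A kernel which oscillates at a high frequency $T$ gives the $m$-th term of (1.3) the frequency $T/h_m$. A very small movement of $x$ can then bring many terms into phase. The next lemma shows that a gain of order $\eta$ per term costs a frequency of about $\exp(Cn\eta^2)$. Its proof combines a second moment estimate with Riesz products, used as in the proof of Kronecker's theorem by BOHR and JESSEN [1]. See [8] for Riesz products.

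A bar denotes the mean of a $2\pi$-periodic function. Let $F(u)=\cos^{2d}(u/2)$. This is a trigonometric polynomial of degree $d$ with non-negative coefficients. As $d\to\infty$, we have $\overline F=\binom{2d}{d}4^{-d}\sim(\pi d)^{-1/2}$ and $\overline{F^2}/\overline F\to2^{-1/2}$. We always take $d$ so large that

$$\overline{F^2}/\overline F-\overline F\ge1/2.\tag{4.1}$$

**LEMMA 4.1.** *There is a constant $C_d$ with the following property. Let $n\ge2$, $n^{-1/2}\le\eta\le1$, $0<\delta\le1$ and*

$$T\ge\delta^{-1}\exp\{C_d(n\eta^2+\log n)\}.$$

*Let $z_1,\dots,z_n$ be real numbers. Let $\lambda_1,\dots,\lambda_n$ be independent, each uniform on an interval of length at least $\delta$. Then, with probability at least $1-1/n$, simultaneously for all $c_1,\dots,c_n\ge0$, the function $U(t)=\sum c_mF(\lambda_m(t-z_m))$ satisfies*

$$\max_{[0,T]}U-\min_{[0,T]}U\ge\frac\eta4\sum c_m.$$

PROOF. Put $L=1/\overline F$ and $H=1-\eta+\eta LF$. Then $H\ge0$ and $\overline H=1$, and (4.1) gives $\overline{HF}\ge\overline F+\eta/2$. Each $Q\in\{1,F,H,HF\}$ is non-negative and has degree at most $2d$. Its coefficients are non-negative with sum at most $L$. Moreover $\overline Q\le1$ and $\overline{Q^2}\le1+L\eta^2$.

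Put $\varepsilon=10^{-4}n^{-4}$ and $\kappa=2L^2/(\delta\varepsilon)$. Then

$$|Ee^{i\lambda_mx}|\le\varepsilon/L^2\qquad\text{for }|x|\ge\kappa.\tag{4.2}$$

Let $D$ be the set of $t\in[0,T]$ at distance at least $\kappa$ from every $z_m$. For large $C_d$ its measure is at least $T/2$. Write $\langle\cdot\rangle$ for the average over $D$. Choose $Q_1,\dots,Q_n$ from the four polynomials above, and set

$$\Pi(t)=\prod_mQ_m(\lambda_m(t-z_m)),\qquad\mu=\prod_m\overline{Q_m}\le1.$$

We claim that

$$E(\langle\Pi\rangle-\mu)^2\le7n\varepsilon.\tag{4.3}$$

For $t\in D$, (4.2) shows that the $m$-th factor and its square have expectations within $\varepsilon$ of $\overline{Q_m}$ and $\overline{Q_m^2}$ respectively. By independence,

$$|E\Pi(t)-\mu|\le(1+\varepsilon)^n-1\le2n\varepsilon,\qquad E\Pi(t)^2\le\exp(Ln\eta^2+1).\tag{4.4}$$

Call $(t,t')\in D^2$ resonant if $|l(t-z_m)+l'(t'-z_m)|<\kappa$ for some $m$ and some integers $(l,l')\ne(0,0)$ with $|l|,|l'|\le2d$. Each such inequality holds on a set of area at most $2\kappa T$. The resonant pairs therefore form a proportion at most $8n(4d+1)^2\kappa/T$ of $D^2$.

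For a non-resonant pair, expand the product of the two $m$-th factors. By (4.2) its expectation is within $\varepsilon$ of $(\overline{Q_m})^2$, so $E\Pi(t)\Pi(t')\le\mu^2+2n\varepsilon$. For a resonant pair, use the Schwarz inequality and (4.4). Altogether,

$$E(\langle\Pi\rangle-\mu)^2\le6n\varepsilon+8n(4d+1)^2(\kappa/T)\exp(Ln\eta^2+1).$$

This proves (4.3) when $C_d$ is large enough.

Write $F_m(t)=F(\lambda_m(t-z_m))$ and $\Pi_0(t)=\prod_mH(\lambda_m(t-z_m))$. Apply (4.3) to the $2n+1$ products $\Pi_0$, $\Pi_0F_m$ and $F_m$. By Chebyshev's inequality, their averages are all within $\eta/20$ of $1$, $\overline{HF}$ and $\overline F$ respectively, except on an event of probability at most $3n\cdot7n\varepsilon\cdot400/\eta^2\le1/n$.

Outside this event, normalize so that $\sum c_m=1$. Then $0\le U\le1$, and

$$\min U\le\langle U\rangle\le\overline F+\frac\eta{20},\qquad\Big(1+\frac\eta{20}\Big)\max U\ge\langle\Pi_0U\rangle\ge\overline F+\frac\eta2-\frac\eta{20}.$$

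Thus $\max U-\min U\ge\eta/2-3\eta/20\ge\eta/4$. ∎

For $0<r<1$ and $\mathbf u=(u_1,u_2,\dots)\in[0,1]^\infty$ define bandwidths by

$$h_n^{-1}=n^{r/p}+\delta_nu_n,\qquad\delta_n=e^{-n^r}\{(n+1)^{r/p}-n^{r/p}\}.\tag{4.5}$$

They satisfy $(n+1)^{-r/p}\le h_n\le n^{-r/p}$ and $h_n=n^{-r/p}(1+O(e^{-n^r}))$. "Almost every $\mathbf u$" refers to product Lebesgue measure.

**THEOREM 4.1.** *Let $0<r\le s<1$, and let $\gamma$ be given by (1.5). Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\omega(x)=o(x^s)$ as $x\to\infty$. There is a symmetric continuous p.d.f. $K$ satisfying (K2), $k\ge0$ and*

$$\int k(t)\{1+\omega(\log(2+\|t\|))\}\,dt<\infty,\tag{4.6}$$

*which has the following property. Let $a_n=a/n$ with $\gamma<a\le1$, and let $f$ be any Hölder continuous p.d.f. Then, for almost every $\mathbf u$, the estimator with bandwidths (4.5) satisfies*

$$\limsup_{n\to\infty}n^\gamma\|f_n-Ef_n\|_\infty=\limsup_{n\to\infty}n^\gamma\|f_n-f\|_\infty=\infty\qquad\text{w.p.1}.$$

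*In particular, if $r=s$, the sequence $\|f_n\|_\infty$ is unbounded w.p.1.*

PROOF. Let $\ell_n=n^{r/s}$ if $s\ge1/2$, and $\ell_n=n$ if $s<1/2$. Put $\eta_n=(\ell_n/n)^{1/2}$. In both cases

$$n^{-1/2}\le\eta_n\le1,\qquad\ell_n^{-s}\le n^{-r},\qquad n^r\ell_n^{-s}\eta_n=n^{-\gamma},\qquad n^r=o(\ell_n).\tag{4.7}$$

*Construction of the kernel.* For $j\ge1$ let

$$\psi_j(y)=2^{-j}(\rho_j^2+\|y\|^2)^{-p/2}e^{-\|y\|^2},$$

where $\rho_j>0$ is so small that $\int_{\|y\|\le1/j}\psi_j\ge j$. This is a radially decreasing Schwartz function. It is a mixture of centered Gaussian functions, so its Fourier transform is non-negative.

Choose $d_j$ so large that $\Phi_j(u)=\cos^{2d_j}(u/2)$ satisfies (4.1) and $\overline{\Phi_j}\int\psi_j\le2^{-j-2}$. For an integer $n$, to be chosen, put

$$T_j=\exp\{(C_{d_j}+1)\ell_n\},\qquad K_j(y)=\ell_n^{-s}\,\psi_j(n^{-r/p}y)\,\Phi_j(T_jy_1),$$

where $y_1$ is the first coordinate of $y$.

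Keep $j$ fixed and let $n\to\infty$. Then $\|K_j\|_\infty\to0$. By (4.7) and the Riemann–Lebesgue lemma, $\limsup\int K_j\le2^{-j-2}$.

The Fourier transform $k_j$ of $K_j$ is $(2\pi)^p\ell_n^{-s}\psi_j(0)$ times the p.d.f. of $n^{-r/p}V+T_jV'e_1$. Here $e_1$ is the first coordinate vector, $V$ has density proportional to the transform of $\psi_j$, and $V'$ is an independent integer variable with $|V'|\le d_j$. Consequently

$$\int k_j(t)\{1+\omega(\log(2+\|t\|))\}dt\le(2\pi)^p\psi_j(0)\,\ell_n^{-s}\,E\big[1+\omega\big(\log(2+d_jT_j)+\log(1+\|V\|)\big)\big].$$

The right side tends to $0$, because $\log T_j=O(\ell_n)$ and $\omega(x)\le\varepsilon x^s+C_\varepsilon$ for every $\varepsilon>0$.

Starting from $n_0=1$, we can therefore choose $n=n_j>n_{j-1}$ inductively so that:

- (a) $\int K_j\le2^{-j-1}$ and $\int k_j(t)\{1+\omega(\log(2+\|t\|))\}dt\le2^{-j}$;
- (b) $\|K_j\|_\infty\le2^{-j}n_{j-1}^{-2}$;
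- (c) $n\ge2^j(1+\psi_j(0)^2)$, and $n$ exceeds the Lipschitz constants of $\psi_j$ and of $K_1+\dots+K_{j-1}$;
- (d) $T_je^{-n^r}\ge\delta_n^{-1}\exp\{C_{d_j}(\ell_n+\log n)\}$.

Requirement (d) can be met because $\log(1/\delta_n)=O(n^r)=o(\ell_n)$.

Let $K_0$ be the standard normal density multiplied by $1-\sum_{j\ge1}\int K_j$, and put $K=\sum_{j\ge0}K_j$. By (a) and (b), $K$ is a symmetric continuous p.d.f. with $k\ge0$, and (4.6) holds. For $j\ge1$ the function $\|y\|^pK_j(y)$ is at most $2^{-j}$ and vanishes at infinity. Hence (K2) holds.

*Oscillation of the estimator.* Regard the $u_m$ as independent uniform variables, independent of the data, and put $\lambda_m=1/h_m$. Fix $x_0$ with $f(x_0)>0$. For $n=n_j$ consider the segment

$$\Sigma_j=\{x_0+(t/T_j)e_1:\ 0\le t\le T_je^{-n^r}\},$$

whose length is $e^{-n^r}$. For $m\le n$ put

$$z_m=T_j(X_m-x_0)_1,\qquad c_m=w_{mn}\lambda_m^p\ell_n^{-s}\,\psi_j(n^{-r/p}\lambda_m(x_0-X_m)),$$

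and let $U(t)=\sum_{m\le n}c_m\Phi_j(\lambda_m(t-z_m))$.

We compare $f_n$ with $U$ on $\Sigma_j$, using $\lambda_m\le2n^{r/p}$ and $\sum_mw_{mn}\lambda_m^p\le2n$. There are three sources of difference.

- The initial term $\beta_{0n}K$ is $O(n^{-a})$.
- The kernels $K_i$ with $i>j$ contribute $O(n^{-1})$, by (b).
- The kernels $K_i$ with $i<j$, and the variation of the factor $\psi_j$ along $\Sigma_j$, contribute an oscillation $O(n^3e^{-n^r})$, by (c).

Since $\gamma<a\le1$, it follows that

$$\max_{\Sigma_j}f_n-\min_{\Sigma_j}f_n\ge\max U-\min U-o(n^{-\gamma}).\tag{4.8}$$

Next we bound $\sum c_m$ from below. By (3.2) and the monotonicity of $\psi_j$,

$$\sum_{m\le n}c_m\ge\frac an\Big(\frac n2\Big)^r\ell_n^{-s}\sum_{n/2\le m\le n}\psi_j(2(x_0-X_m)).$$

For large $j$ each summand on the right has mean at least $2^{-p-1}f(x_0)j$. By (c), the average of these summands has variance at most $2^{1-j}$. Chebyshev's inequality and the Borel–Cantelli lemma show that w.p.1, for all large $j$,

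$$\sum_{m\le n}c_m\ge c\,j\,n^r\ell_n^{-s},\tag{4.9}$$

where $c>0$ does not depend on $j$.

Now condition on the data. The $z_m$ are then fixed, and each $\lambda_m$ is uniform on an interval of length $\delta_m\ge\delta_n$. By (d), Lemma 4.1 applies with $\eta=\eta_n$ and $T=T_je^{-n^r}$. The dependence of $c_m$ on $\lambda_m$ is harmless, since the lemma holds simultaneously for all coefficients. The exceptional probabilities $1/n_j$ are summable. Combining the lemma with (4.7)–(4.9), we find that w.p.1, for all large $j$,

$$\max_{\Sigma_j}f_{n_j}-\min_{\Sigma_j}f_{n_j}\ge c\,j\,n_j^{-\gamma}.\tag{4.10}$$

By Fubini's theorem this holds w.p.1 for almost every fixed $\mathbf u$.

For fixed $\mathbf u$, the function $Ef_n-\beta_{0n}K$ is the convolution of $f$ with a non-negative function of integral at most $1$. It therefore satisfies the same Hölder condition as $f$. Thus both $f$ and $Ef_{n_j}$ have oscillation $o(n_j^{-\gamma})$ on $\Sigma_j$, and (4.10) proves the theorem. ∎

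**REMARK 4.1.** These kernels have $0\le k\le1$. With $G=(2+\|t\|)^{-p-1}$ we therefore have $\log(1+k/G)\le(p+2)\log(2+\|t\|)$. Applying the theorem to $\omega((p+2)x)$ gives a counterexample with $\int k\,\omega(\log(1+k/G))<\infty$.

Hence the power $x^s$ in $R(s)$ cannot be replaced by any non-decreasing function of smaller order in Theorem 3.2(ii). The same is true in Theorem 3.1 for every $q$, because $a_n=a/n$ and (4.5) satisfy (3.1) when $r=1-1/q$.

**COROLLARY 4.1.** *Let $0<s\le1$.*

(i) *Conclusion (1.4) holds for all uniformly continuous $f$, all kernels satisfying (K1)–(K3) and $R(s)$, and all sequences satisfying (1.2) and (H3)–(H6), if and only if $s\ge1/2$.*

(ii) *Fix $0<a\le1$ and $0<r<1$, and let $a_n=a/n$. Conclusion (1.4) holds for all uniformly continuous $f$, all kernels satisfying (K1)–(K3) and $R(s)$, and all $h_n\sim n^{-r/p}$, if and only if $s\ge r$.*

PROOF. Sufficiency follows from Theorem 3.1, with $q=2$ in (i) and $q=1/(1-r)$ in (ii).

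Suppose that $s<r$. Apply Theorem 4.1 with both of its exponents equal to $r$ and with $\omega(x)=x^s$. The resulting kernel satisfies $R(s)$ by Remark 2.1, and $\|f_n\|_\infty$ is unbounded w.p.1 for almost every $\mathbf u$. This proves necessity in (ii).

If $s<1/2$, use this example with $a=1$ and $s<r<1/2$. The bandwidths (4.5) satisfy (H3) and (H4). Also $\sum_mw_{mn}^2=1/n$ and $|h_{n+1}^{-1}-h_n^{-1}|=O(n^{r/p-1})$. The terms of both series in (H5) and (H6) are thus $O(n^{2r-2})$, so both series converge. This proves necessity in (i). ∎

**EXAMPLE 4.1.** Let $p=1$, $a_n=1/n$ and $h_n\sim n^{-1/5}$. Then (1.4) holds whenever

$$\int|k(t)|\log^{1/5}(2+|t|)\,dt<\infty.$$

On the other hand, take $r=s=1/5$ in Theorem 4.1, with a non-decreasing $\omega$ equal to $x^{1/5}/\log x$ for large $x$. This gives a symmetric p.d.f. $K$ satisfying (K2), for which the integral is finite with every exponent smaller than $1/5$. With this kernel, normal data and almost every sequence (4.5), we have $\limsup\|f_n\|_\infty=\infty$ w.p.1.
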